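# How Accurately Can the Optimal Shrinkage Factor for Ordered Random Effects Be Estimated?

Claude

*Autonomous unpublished manuscript*

*Abstract:* The optimal shrinkage factor for predicting $m$ ordered random effects depends on a Wasserstein distance, and existing accuracy results assume that this distance can be estimated at rate $m^{-1/2}$. We find the minimax mean squared error for the factor, up to constants. The error law is known, and the random effects have variance bounded below and a bounded moment of order $p>4$. For normal errors with design variances bounded away from zero and infinity, and $p>5$, the rate is $1/\log m$. Our main theorem gives the rate for a class of smooth, light-tailed error laws and all bounded designs that satisfy a doubling condition and have median variance bounded below. Variances spread uniformly over an interval $(0,c)$ are critical. The rate is then $1/m$ for smooth bounded errors, $(\log\log m)/m$ for normal errors, and $(\log\log m)^2/m$ for logistic errors. An explicit multilevel estimator attains these three rates.

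*Key words and phrases:* Deconvolution, Iterated logarithm, Minimax lower bound, Order statistics, Shrinkage.

## 1 Introduction

Consider the area level model

$$y_i=\theta_i+\sigma_i\varepsilon_i,\qquad i=1,\dots,m. \tag{1}$$

The constants $0<\sigma_1\le\dots\le\sigma_m$ are known and may depend on $m$. The $\varepsilon_i$ are iid from a known law $H$ with mean zero and variance one. Independently of them, the $\theta_i$ are iid from an unknown law $G$ with mean $\mu$ and variance $\sigma_\theta^2$.

Malinovsky and Rinott (2010) studied linear shrinkage predictors of the ordered effects $\theta_{(i)}$ under equal variances. Guha, Roy, Malinovsky and Datta (2016), henceforth GRMD, allowed unequal variances. They predict $\theta_{(i)}$ by $\mu+\lambda z_{(i)}$, where $z_i=(y_i-\mu)/v_i$ and $v_i^2=\sigma_\theta^2+\sigma_i^2$. The risk $R_m(\lambda)=m^{-1}E\sum_i(\theta_{(i)}-\mu-\lambda z_{(i)})^2$ satisfies

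$$R_m(\lambda)-R_m(\lambda_m^*)=(\lambda-\lambda_m^*)^2,\qquad \lambda_m^*=\frac1mE\sum_i\theta_{(i)}z_{(i)}=\sigma_\theta\Big(1-\frac{\widetilde W_m^2}{2}\Big). \tag{2}$$

Here $\widetilde W_m^2$ is the expected squared $L_2$ Wasserstein distance between the empirical laws of the $z_i$ and of the standardized effects.

GRMD show that an empirical factor is within $O_P(m^{-1/2})$ of $\lambda_m^*$ under their assumption (A10), which supplies a $\sqrt m$ consistent estimator of $\widetilde W_m^2$. They motivate this assumption by a finite mixture model for $G$. We ask what accuracy is possible under moment conditions alone.

The answer depends on how many areas are measured precisely. Uniformly distributed variances, which GRMD use in several simulations, lie exactly on the boundary between the parametric rate and slower polynomial rates. On this boundary the tails of $H$ decide the outcome, and normal errors miss the parametric rate by an iterated logarithm.

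The closest earlier result is that of Cai and Low (2011). For normal errors with equal variances, they obtained the rate $1/\log m$ for estimating $m^{-1}\sum|\theta_i|$ over unrestricted means. Dedecker and Michel (2013) obtained the same rate for estimating $G$ in squared Wasserstein distance. Our Theorem 1 is the counterpart of these results for $\lambda_m^*$. Pensky (2017) treated linear functionals under identically distributed errors. For unequal error laws, Delaigle and Meister (2008) found optimal density estimation rates in terms of the characteristic functions of the errors.

Our main result, Theorem 2, concerns a nonlinear functional and imposes no smoothness on $G$. Its rate involves the tail exponent of $H$ and the number of scales at which estimation is about equally hard. We know of no earlier result giving this rate, even for $E|\theta|$.

## 2 Limits on estimation of the shrinkage factor

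Fix $p>4$ and define

$$\mathcal G=\{G:\ \sigma_\theta^2\ge1,\ E|\theta|^p\le M\},\qquad \mathcal R_m=\inf_{\hat\lambda}\sup_{G\in\mathcal G}E(\hat\lambda-\lambda_m^*)^2 .$$

By (2), $\mathcal R_m$ is also the minimax expected excess of $R_m(\hat\lambda)$ over the oracle risk. We always assume $m\ge4$ and the following.

- (B1): $\sigma_m\le\bar\sigma$ and $\sigma_{\lceil m/2\rceil}\ge\underline\sigma$, for fixed positive $\underline\sigma$ and $\bar\sigma$.

The bound $M$ is fixed and sufficiently large in terms of $p$ and $\bar\sigma$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $p$, $M$, $H$ and the constants in the assumptions.

### 2.1 Design variances bounded away from zero

The first result covers equal variances, and the bounded designs allowed by condition (A9) of GRMD.

**Theorem 1.** *Let $H$ be normal and $p>5$. If (B1) holds and $\sigma_1\ge\underline\sigma$, then $\mathcal R_m\asymp1/\log m$.*

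### 2.2 Design variances approaching zero

We use the following conditions, with $\alpha\in(0,\infty]$ and $1/\infty=0$.

- (B2): If $\alpha<\infty$, then $E\exp(|\varepsilon|^\alpha/A)<\infty$ for some $A>0$. If $\alpha=\infty$, then $\varepsilon$ is bounded.
- (B3): $H$ has a density $h$ in the Schwartz class. If $\alpha<\infty$, then also $\int h(y-x)^2/h(y)\,dy\le A\exp(A|x|^\alpha)$ for some $A$ and all $x$.
- (B4): For some integer $D\ge2$, $\sigma_{Di}\ge2\sigma_i$ whenever $Di\le m$.

Conditions (B2) and (B3) hold with $\alpha=2$ for normal errors, $\alpha=1$ for logistic errors, and $\alpha=\infty$ for infinitely differentiable densities of compact support.

Arrange the numbers $\sigma_n^2/n$, where $n\le m$ runs over $1,2,4,8,\dots$, in decreasing order as $b_1\ge b_2\ge\cdots$. Set

$$\delta_m=\max_k\ b_k\{\log(k+1)\}^{2/\alpha}. \tag{3}$$

Condition (B1) implies $\delta_m\ge c/m$.

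**Theorem 2.** *Under (B1) and (B2), $\mathcal R_m\le C\delta_m$. Under (B1)–(B4),*

$$\mathcal R_m\asymp\delta_m .$$

Both theorems are proved in the Appendix. The least favorable laws have a large atom, with mass of order $1/J$ at each of $J$ geometrically separated distances from it. In area $i$, the noise around the atom hides this mass out to a distance of order $\sigma_i(\log J)^{1/\alpha}$. This produces the logarithm in (3).

**Remark 1.** The lower bounds compare two laws, so they also hold in probability. Since $\sigma_\theta$ can be estimated at rate $m^{-1/2}$, (2) shows that (A10) cannot hold uniformly over $\mathcal G$ when the rate in either theorem is of larger order than $1/m$. This does not contradict a pointwise statement for a fixed finite mixture.

**Remark 2.** The lower bounds persist if $G$ is restricted to finite normal mixtures with no bound on the number of components. For fixed $m$, approximate the two laws by such mixtures in the $L_p$ Wasserstein metric. Then $\lambda_m^*$ converges, and the law of the data converges in total variation.

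## 3 A rate-optimal empirical shrinkage factor

### 3.1 Construction

We identify laws with their distribution functions. For $U$ uniform on $(0,1)$, put

$$\rho(P,Q)=\operatorname{cov}\{P^{-1}(U),Q^{-1}(U)\},\qquad \Psi_P(u)=\int_u^1\{P^{-1}(s)-EP^{-1}(U)\}\,ds .$$

The function $\Psi_P$ is concave and vanishes at $0$ and $1$. Hoeffding's covariance formula gives

$$\rho(P,Q)=\int\Psi_P\{Q(x)\}\,dx=\int\Psi_Q\{P(x)\}\,dx. \tag{4}$$

Let $F$ be the average of the laws of the $z_i$. It has mean zero and variance one. Lemma 2 in the Appendix shows that $\lambda_m^*=\rho(G,F)+O(m^{-1/2})$.

We estimate $F$ from the even-numbered areas. Compute from them the moment estimators $\hat\mu$ and $\hat\sigma_\theta^2$, projected onto $[-M^{1/p},M^{1/p}]$ and $[1,M^{2/p}]$. Let $\hat F$ be the empirical law of $\hat z_i=(y_i-\hat\mu)/(\hat\sigma_\theta^2+\sigma_i^2)^{1/2}$ over even $i$.

We estimate $\Psi_G$ from the odd-numbered areas. The construction combines the variational formula for tail means (Rockafellar and Uryasev, 2000) with a telescoping sum, as in multilevel Monte Carlo (Giles, 2008).

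Let $N=\lfloor\log_2m\rfloor-2$. For $0\le j\le N$, let $B_j$ consist of the $2^j$ odd integers in $(2^{j+1},2^{j+2}]$. Fix $\tau\in[1/m,1/2]$, and let $j_0$ be the least $j\ge0$ with $2^j\ge1/(8\tau)$. Then $j_0\le N$ and $2^{j_0}\asymp1/\tau$. For a sufficiently large constant $C_0$, put

$$r=C_0\sqrt{\delta_m},\qquad T=r\tau^{1/4},\qquad \ell_j=r2^{j/2}\tau^{-1/4}.$$

Define $g_{j_0}(x)=x_+$, $g_{N+1}=0$, and

$$g_j(x)=\min\{x_+,\,2(x-\ell_j)_+\},\qquad j_0<j\le N.$$

Let $e_{j_0},\dots,e_N$ and $\theta\sim G$ be independent, where $e_j$ has the law of $\sigma_i\varepsilon$ for $i$ drawn uniformly from $B_j$. Set $e_{j_0-1}=e_{N+1}=0$. For $j_0\le j\le N$ and $i\in B_j$, define

$$f_j(y)=Eg_j(y+e_{j-1})-Eg_{j+1}(y+e_{j+1}),\qquad X_i(t)=2^{-j}f_j(y_i-t).$$

The expected sum over $B_j$ is $Eg_j(\theta+e_{j-1}+e_j-t)-Eg_{j+1}(\theta+e_j+e_{j+1}-t)$. These terms telescope, giving

$$L(t):=\tau t+\sum_iEX_i(t)=\tau t+E(\theta+e_{j_0}-t)_+ .$$

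Let $\tilde G$ be the law of $\theta+e_{j_0}$. The convex function $L$ has minimum $L_*=\int_{1-\tau}^1\tilde G^{-1}$. It is attained at $\tilde G^{-1}(1-\tau)$, which by Chebyshev's inequality lies in $I=[-t_0,\infty)$, where $t_0=2(M^{1/p}+\bar\sigma)$.

Write $[x]_a$ for the projection of $x$ onto $[-a,a]$. With $S=C_1T$ for a sufficiently large constant $C_1$, set

$$\hat L(t)=\tau t+\sum_i[X_i(t)]_{4S},\qquad \hat Z_s=\int_Ie^{-\hat L(t)/(sS)}dt,\qquad \hat L_*=8S\log\frac{\hat Z_8}{\hat Z_4}. \tag{5}$$

Put $\hat\Psi(1-\tau)=\hat L_*-\tau\bar y_{\rm odd}$. For $\tau<1/2$, obtain $\hat\Psi(\tau)$ by applying the same construction to the $-y_i$, with the error law reflected. Set $\hat\Psi(0)=\hat\Psi(1)=0$. Our estimator is

$$\hat\lambda=\int\hat\Psi\{\hat F(z)\}\,dz. \tag{6}$$

### 3.2 Accuracy of the empirical factor

The ratio in (5) estimates the minimum of $L$ using only pointwise variance bounds. The truncation argument follows Catoni (2012). The use of a Gibbs measure to approximate a convex minimum is familiar from simulated annealing (Kalai and Vempala, 2006).

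**Lemma 1.** *If $\sum_iEX_i(t)^2\le S^2+S\{L(t)-L_*\}$ for all $t\in I$, then $E(\hat L_*-L_*)^2\le CS^2$.*

*Proof.* Rescale so that $S=1$, and put $\Lambda=L-L_*$ and $\xi=\hat L-L$. For all real $x$, $\exp([x]_1)\le1+x+x^2$. Applying this to $\pm X_i(t)/4$ and using independence,

$$Ee^{|\xi(t)|/4}\le2e^{\{1+\Lambda(t)\}/16}.$$

Let $Z_s=\int_Ie^{-\Lambda/s}$, and let $t_*\in I$ minimize $L$. Convexity gives $\Lambda(t_*+x/2)\le\Lambda(t_*+x)/2$, so $Z_s\le Z_{2s}\le2Z_s$.

For $s\in\{4,8\}$, let $\nu_s$ have density $e^{-\Lambda/s}/Z_s$ on $I$, and put $Y_s=\log\int e^{-\xi/s}d\nu_s$. Jensen's inequality gives $e^{|Y_s|}\le\int e^{|\xi|/4}d\nu_s$. Since $1/16\le1/(2s)$,

$$Ee^{|Y_s|}\le2e^{1/16}Z_{2s}/Z_s\le5.$$

The result follows from $\hat L_*-L_*=8\log(Z_8/Z_4)+8(Y_8-Y_4)$. □

**Proposition 1.** *Under (B1) and (B2), for $G\in\mathcal G$ and $1/m\le u\le1-1/m$,*

$$E\{\hat\Psi(u)-\Psi_G(u)\}^2\le C\delta_m\min(u,1-u)^{1/2}.$$

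*Moreover, the estimator (6) satisfies $E(\hat\lambda-\lambda_m^*)^2\le C\delta_m$.*

**Remark 3.** Under (B1)–(B4), $\delta_m$ is also the minimax rate over $\mathcal G$ for $E|\theta|=2E\theta_+-\mu$. For the upper bound take $\tau=1/2$. Then $\sum_iX_i(0)$ estimates $E\theta_+$ with bias at most $\sigma_4\le Cr$, and with variance at most $Cr^2$ by (10)–(12) below. For the lower bound, the first absolute moments of the two laws in (13) differ by a fixed multiple of $\eta\ge c\sqrt{\delta_m}$.

## 4 Examples

**Corollary 1.** *Assume (B2) and (B3). If $\sigma_i^2\asymp(i/m)^\beta$ uniformly in $i$ and $m$, for a fixed $\beta>0$, then*

$$\mathcal R_m\asymp\begin{cases}m^{-\beta},&\beta<1,\\ m^{-1}(\log\log m)^{2/\alpha},&\beta=1,\\ m^{-1},&\beta>1.\end{cases}$$

*Proof.* Conditions (B1) and (B4) hold, and $\sigma_n^2/n\asymp n^{\beta-1}m^{-\beta}$. If $\beta\ne1$, the $b_k$ decrease geometrically up to constants, so $\delta_m\asymp b_1$. If $\beta=1$, all $1+\lfloor\log_2m\rfloor$ of them have order $1/m$. □

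**Example 1.** Draw the variances independently from $U(0,c)$ and condition on them. Their order statistics have the law of $c\Gamma_i/\Gamma_{m+1}$, where the $\Gamma_i$ are partial sums of standard exponential variables. Almost surely, $0<\inf_i\Gamma_i/i\le\sup_i\Gamma_i/i<\infty$. Thus the case $\beta=1$ applies with any prescribed probability below one, with constants that do not depend on $m$.

| Error law | Order of $\mathcal R_m$ |
|---|---|
| Smooth, compactly supported | $1/m$ |
| Normal | $(\log\log m)/m$ |
| Logistic | $(\log\log m)^2/m$ |

## 5 Conclusion

Under moment conditions alone, $\sqrt m$ accuracy for the optimal shrinkage factor depends on the design and on the error tails. Under (B1)–(B4), it is attainable uniformly over $\mathcal G$ exactly when $m\delta_m$ is bounded.

Condition (B4) cannot be dropped from the lower bound: equal variances give $\delta_m\asymp1$, whereas Theorem 1 gives $1/\log m$. We have not found a single formula for all designs, nor the exact constants. Our estimator also requires knowledge of $H$ and of the bounds defining $\mathcal G$.

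## Appendix

Write $W$ for the $L_2$ Wasserstein distance, $|P|_s=(\int|x|^sdP)^{1/s}$, and $\bar Q=\min(Q,1-Q)$. For random variables, $\|\cdot\|_s$ is the usual $L_s$ norm.

### Preliminary bounds

By Hölder's inequality, $0\le\Psi_P(u)\le2|P|_4\min(u,1-u)^{3/4}$. By concavity, any chord of $\Psi_P$ with one end at $u$ has slope between $-\Psi_P(u)/(1-u)$ and $\Psi_P(u)/u$. Hence (4) gives, with $0/0=0$,

$$|\rho(P,Q')-\rho(P,Q)|\le2|P|_4\,\Delta(Q',Q),\qquad \Delta(Q',Q)=\int\frac{|Q'-Q|}{\bar Q^{1/4}}. \tag{7}$$

The Cauchy–Schwarz inequality, and Markov's inequality with $p>4$, give respectively

$$|\rho(P,Q')-\rho(P,Q)|\le|P|_2W(Q',Q),\qquad \int\bar Q^{1/4}\le C|Q|_p. \tag{8}$$

By Minkowski's inequality, for a possibly random $Q'$,

$$E\{Q'(x)-Q(x)\}^2\le\bar Q(x)/n\ \text{ for all }x\quad\Longrightarrow\quad\|\Delta(Q',Q)\|_2\le C|Q|_p\,n^{-1/2}. \tag{9}$$

The hypothesis of (9) holds for the empirical law of $n$ independent variables whose average law is $Q$.

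**Lemma 2.** *Under (B1) and (B2), uniformly over $\mathcal G$,*

$$|\lambda_m^*-\rho(G,F)|+\|\rho(G,\hat F)-\rho(G,F)\|_2\le Cm^{-1/2}.$$

*Proof.* Let $G_m$ and $F_m$ be the empirical laws of all the $\theta_i$ and all the $z_i$. Then $\lambda_m^*=E\rho(G_m,F_m)+E\bar\theta\bar z$, and $E\bar\theta\bar z=O(1/m)$. By (7),

$$|\rho(G_m,F_m)-\rho(G,F)|\le2|G_m|_4\Delta(F_m,F)+2|F|_4\Delta(G_m,G).$$

Cauchy–Schwarz and (9) now bound the first term of the lemma.

For the second, let $F'_m$ and $F'$ be the empirical and average laws of the even-numbered $z_i$. We have

$$|\hat z_i-z_i|\le|\hat\mu-\mu|+|y_i-\mu|\,d,\qquad d=|\hat\sigma_\theta^2-\sigma_\theta^2|,$$

where $d\le C$ and $Ed^2\le C/m$. If $V$ is the average of $(y_i-\mu)^2$ over even $i$, then

$$E(d^2V)\le Ed^2\,EV+C\|d\|_2\|V-EV\|_2\le C/m.$$

Thus $EW^2(\hat F,F'_m)\le C/m$.

The map $\sigma\mapsto(\theta-\mu+\sigma\varepsilon)/(\sigma_\theta^2+\sigma^2)^{1/2}$ is 1-Lipschitz into $L_2$. The empirical distribution functions of all the $\sigma_i$ and of the even-numbered ones differ by at most $C/m$, and both laws live on $[0,\bar\sigma]$. Hence $W^2(F',F)\le C/m$.

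Now pass from $\hat F$ to $F'_m$ by (8), then to $F'$ by (7) and (9), and then to $F$ by (8). □

### Proof of Proposition 1

We verify the hypothesis of Lemma 1. Fix $t\in I$ and put

$$x=\theta+e_{j_0}-t,\qquad \zeta_j=|e_{j_0}|+|e_{j-1}|+|e_j|+|e_{j+1}|.$$

*Blocks $j_0\le j<N$.* Put $y=\theta+e_j-t$ and

$$d_j=g_j(y+e_{j-1})-g_{j+1}(y+e_{j+1})-\mathbf 1\{y>\ell_j\}(e_{j-1}-e_{j+1}).$$

Then $f_j(y)=E(d_j\mid y)$, so $\sum_{i\in B_j}EX_i(t)^2\le2^{-j}Ed_j^2$. Since $|g_j(s)-s_+|\le\ell_j$, we always have $|d_j|\le3\ell_j+2\zeta_j$. Also, $y$ and $y+e_{j\pm1}$ are within $\zeta_j$ of $x$.

Suppose $\zeta_j\le\ell_j/2$. If $x\ge4\ell_j$, both $g$ functions act as the identity and $d_j=0$. If $x\le\ell_j/2$, then $d_j=0$ for $j>j_0$, while $d_{j_0}=x_+$. It follows that in all cases

$$d_j^2\le64x^2\mathbf 1\{x\in A_j\}+64\zeta_j^2\mathbf 1\{\zeta_j>\ell_j/2\},$$

where $A_{j_0}=(0,4\ell_{j_0})$ and $A_j=(\ell_j/2,4\ell_j)$ otherwise.

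The $A_j$ have bounded overlap. Furthermore, $2^{-j}\ell_j^2=T^2/\tau$ and $2^{-j}\ell_j\le CT$. Therefore

$$\sum_j2^{-j}x^2\mathbf 1\{x\in A_j\}\le C\min(T^2/\tau,\ Tx_+). \tag{10}$$

Next put $\xi_j=\zeta_j/(r2^{j/2})$. Each term of $\zeta_j$ is stochastically at most $\sigma_{2^{j+3}}|\varepsilon|$. By (3),

$$2^{-j}\sigma_{2^{j+3}}^2\le8\delta_m\{\log(k_j+1)\}^{-2/\alpha}$$

for distinct positive integers $k_j$. If $C_0$ is large enough, (B2) gives $E\xi_j^8\le C$ and $P(\xi_j>1/2)\le C(k_j+1)^{-4}$. By Cauchy–Schwarz,

$$\sum_j2^{-j}E[\zeta_j^2;\zeta_j>\ell_j/2]\le4T^2\sum_jE[\xi_j^4;\xi_j>1/2]\le CT^2. \tag{11}$$

*The last block.* Whether or not $N=j_0$,

$$0\le g_N(\theta+e_N+e_{N-1}-t)\le2x_++2(\zeta_N-\ell_N)_+.$$

Since $r^2\ge c/m$, we have $\ell_N\ge c\tau^{-1/4}$. Hence $E(\zeta_N-\ell_N)_+^2\le\ell_N^{-2}E\zeta_N^4\le C\tau^{1/2}$, and

$$\sum_{i\in B_N}EX_i(t)^2\le Cm^{-1}(Ex_+^2+\tau^{1/2}). \tag{12}$$

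*Combining the blocks.* Put $\mathcal E=\int_0^{1-\tau}\{\tilde G^{-1}(s)-t\}_+ds$. The formula for $L$ shows that $\mathcal E\le L(t)-L_*$.

Split expectations at the quantile level $1-\tau$ of $\tilde G$. The expectation of (10) is then at most $C(T^2+T\mathcal E)$. Likewise, $|\tilde G|_4\le C$ and $t\ge-t_0$ give

$$Ex_+^2\le C(\tau^{1/2}+\tau^{-1/4}\mathcal E).$$

Since $\tau\ge1/m$, the right side of (12) is also at most $C(T^2+T\mathcal E)$. Lemma 1 therefore applies for large $C_1$, and $\|\hat L_*-L_*\|_2\le CT$.

By Hölder's inequality and optimality of the quantile coupling,

$$\Big|L_*-\int_{1-\tau}^1G^{-1}\Big|\le\tau^{3/4}\|e_{j_0}\|_4\le C\tau^{3/4}r2^{j_0/2}\le CT.$$

Also $\tau\|\bar y_{\rm odd}-\mu\|_2\le CT$. This proves the first assertion for $u\ge1/2$, and reflection gives the rest.

Finally, $\hat F$ is independent of $\hat\Psi$, and its values other than $0$ and $1$ lie in $[1/m,1-1/m]$. Conditionally on $\hat F$, Minkowski's inequality, (4) and (8) bound the $L_2$ norm of $\hat\lambda-\rho(G,\hat F)$ by $Cr|\hat F|_p$. As $|\hat z_i|\le|y_i|+C$, we have $E|\hat F|_p^2\le C$. Lemma 2 completes the proof. □

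### Proof of the upper bounds in Theorems 1 and 2

For Theorem 2, apply Proposition 1.

For Theorem 1, add independent normal noise to the odd-numbered observations so that all their error variances equal $\bar\sigma^2$. Dedecker and Michel (2013, Theorem 1) show that, with $n$ observations, fixed normal errors and a bounded moment of order greater than five, some estimator $\hat G$ satisfies $EW^2(\hat G,G)\le C/\log n$ uniformly. By (8), independence and Lemma 2, $\rho(\hat G,\hat F)$ has mean squared error at most $C/\log m$. Averaging over the added noise does not increase this error. □

### Proof of the lower bounds in Theorems 1 and 2

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws of the data have Hellinger affinity bounded below, then under one of them any estimator errs by half the difference of the targets with probability bounded below. For product laws it suffices that the coordinate divergences satisfy $\sum_i\chi_i^2\le1$.

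*Step 1: $\mathcal R_m\ge c/m$.* The rearrangement and Cauchy–Schwarz inequalities give

$$\sigma_\theta-\bar\sigma\le m^{-1}\sum_i\sigma_\theta^2/v_i\le\lambda_m^*\le\sigma_\theta.$$

Let $P$ and $Q$ be uniform on $\{\pm2\}$ and $\{\pm(3+\bar\sigma)\}$. Along the path $P\cos^2s+Q\sin^2s$, $0\le s\le\pi/2$, the target changes by at least one. Divide the path into $n=\lceil2\sqrt m\rceil$ equal steps. Across some step the target changes by at least $1/n$, while the affinity of the data laws is at least $\cos^m\{\pi/(2n)\}\ge1/2$.

*Step 2: two laws.* At a single scale we use a band-limited perturbation of a density with polynomial tails, as in Fan (1991). Fix an integer $q>(p+1)/2$. Let $\omega$ be the density proportional to $(1+x^2)^{-q}$, rescaled to have variance 16.

Choose a real even function $w\ne0$ whose Fourier transform $\hat w$ is smooth, nonnegative and supported in $1\le|\xi|\le2$. Multiply it by a small constant so that $|w|\le\omega$. All moments of $w$ vanish. The function $V(x)=\int_x^\infty w$ is odd and rapidly decreasing, and

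$$\int_0^\infty V=\frac12\int|x|w(x)\,dx=-\frac1{2\pi}\int\frac{\hat w(\xi)}{\xi^2}\,d\xi<0.$$

From now on a subscript on $\omega$, $w$ or $h$ denotes rescaling, as in $w_\ell(x)=w(x/\ell)/\ell$. Let $J\ge3$ and $a=(\log J)^{1/\alpha}$. Take $\eta>0$ and new scales $\ell_1,\dots,\ell_J\in[\eta,1]$, any two differing by a factor of at least $\sqrt2$. With $\delta_{\{0\}}$ the unit mass at zero and a small constant $\epsilon\le1/8$, define

$$G_0=\frac34\delta_{\{0\}}+\frac18\omega+\frac1{8J}\sum_j\omega_{\ell_j},\qquad G_1=G_0+\frac{\epsilon\eta}{J}\sum_j\frac{w_{\ell_j}}{\ell_j}. \tag{13}$$

These are probability laws with the same mean and variance, and $G_1\le2G_0$. For large $M$, both satisfy the constraints of $\mathcal G$ strictly. Let $F_0,F_1$ be the corresponding laws $F$.

*Step 3: separation.* For $x>0$, put

$$\kappa(x)=F_0^{-1}\{G_0(x)\}-F_0^{-1}\{G_0(-x)\}.$$

This function is nondecreasing and is at least $F_0^{-1}(7/8)-F_0^{-1}(1/8)$. The closed interval between these quantiles has $F_0$ mass at least $3/4$. By (B1), at least half of the $z_i$ have densities bounded by $C$. Hence $\kappa\ge c$.

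Both tails of $G_0$ beyond $\pm x$ are at least $c(1+x)^{-2q}$, and $|F_0^{-1}(u)|\le\min(u,1-u)^{-1/2}$. Hence $\kappa(x)\le C(1+x)^q$.

Since $-F_0^{-1}$ is a supergradient of the concave function $\Psi_{F_0}$, (4) yields

$$\rho(G_1,F_0)-\rho(G_0,F_0)\le\frac{\epsilon\eta}{J}\sum_j\int_0^\infty\kappa(\ell_jx)V(x)\,dx .$$

The intervals with ends $\ell_j$ and $\ell_jx$ overlap at most $1+2|\log_2x|$ times. Therefore

$$\sum_j|\kappa(\ell_jx)-\kappa(\ell_j)|\le(1+2|\log_2x|)\,\kappa(1+x).$$

The right side has bounded integral against $|V|$. Consequently, for a constant $J_0\ge3$ and all $J\ge J_0$,

$$\rho(G_1,F_0)-\rho(G_0,F_0)\le\epsilon\eta(-c+C/J)\le-c\epsilon\eta/2. \tag{14}$$

Let $\chi_i^2$ be the $\chi^2$ divergence of $G_1*h_{\sigma_i}$ from $G_0*h_{\sigma_i}$, and suppose that $\sum_i\chi_i^2\le1$. The two laws use the same standardization, so convexity gives $\chi^2(F_1,F_0)\le1/m$. By Cauchy–Schwarz, $(F_1-F_0)^2\le\bar F_0/m$. Now (7), (9), (14) and Lemma 2 give

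$$|\lambda_m^*(G_1)-\lambda_m^*(G_0)|\ge c\epsilon\eta-Cm^{-1/2}.$$

If the first term is at least twice the second, apply the two-point bound. Otherwise apply Step 1. For fixed $\epsilon$, we obtain

$$J\ge J_0\ \text{ and }\ \sum_i\chi_i^2\le1\quad\Longrightarrow\quad\mathcal R_m\ge c\eta^2. \tag{15}$$

*Step 4: the atom hides the perturbation.* Fix $i$ and put $x_j=\sigma_i/\ell_j$. Let $\pi_j=(1+4\log_2a)^{-1}$ if $1/a<x_j<a$, and $\pi_j=0$ otherwise. Separation of the scales gives $\sum_j\pi_j\le1$, and hence

$$G_0*h_{\sigma_i}\ge\frac1{8J}\sum_j(\omega_{\ell_j}*h_{\sigma_i}+J\pi_jh_{\sigma_i}).$$

By Cauchy–Schwarz and a change of scale,

$$\chi_i^2\le\frac{8\epsilon^2}{J}\sum_j\frac{\eta^2}{\ell_j^2}I_{ij},\qquad I_{ij}=\int\frac{(w*h_{x_j})^2}{\omega*h_{x_j}+J\pi_jh_{x_j}}. \tag{16}$$

We claim that, for each fixed $K$ and with $C_K$ independent of $J$,

$$I_{ij}\le C_K\min\{1,(ax_j)^{-K}\}. \tag{17}$$

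Write $x=x_j$. Since $|w|\le\omega$, we always have $I_{ij}\le\int|w|\le1$. This proves (17) for $x\le1/a$.

For $x\ge1$, the bound $P(|\varepsilon|\le2)\ge3/4$ gives $\omega*h_x(y)\ge c(x+|y|)^{-2q}$. By Plancherel's identity and the support of $\hat w$,

$$I_{ij}\le Cx^{2q}\int(1+y^{2q})(w*h_x)^2\,dy\le Cx^{4q}\max_{l\le q}\sup_{|\xi|\ge x}|\hat h^{(l)}(\xi)|^2. \tag{18}$$

By (B3), this is at most $C_Kx^{-2K}$, which proves (17) for $x\ge a$.

The range $1/a<x<a$ is nonempty only if $\alpha<\infty$. Choose $c_1$ with $Ac_1^\alpha=1/2$, where $A$ is the constant in (B3). Let $w^\circ$ be the restriction of $w$ to $|t|\le c_1ax$. Cauchy–Schwarz and (B3) give

$$\int\frac{(w^\circ*h_x)^2}{h_x}\le\sup_{|t|\le c_1ax}\int\frac{h_x(y-t)^2}{h_x(y)}\,dy\le A\sqrt J.$$

In (16), use the second term of the denominator for $w^\circ$ and the first for $w-w^\circ$. This yields

$$I_{ij}\le\frac{2A}{\pi_j\sqrt J}+2\int_{|t|>c_1ax}|w|\le C_Ka^{-2K}+C_K(ax)^{-K},$$

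because $a$ is a fixed power of $\log J$. Since $x<a$, (17) follows.

*Step 5: Theorem 1.* Take $J=J_0$, $\ell_j=2^{-j}\min(1,\underline\sigma)/\sqrt{2\log m}$ and $\eta=\ell_J$. For normal errors, (18) gives $I_{ij}\le Ce^{-x_j^2/2}\le C/m$. Thus $\sum_i\chi_i^2\le C\epsilon^2$ by (16). Choose $\epsilon$ small and apply (15).

*Step 6: Theorem 2.* Choose $K$ with $2^K\ge2D$. By (B4), $\sigma_i\ge2^l\sigma_n$ whenever $i\ge D^ln$. Hence, for every $n\le m$,

$$\sum_i\min\{1,(\sigma_n/\sigma_i)^K\}\le\sum_{l\ge0}D^{l+1}n2^{-lK}\le2Dn.$$

Suppose that for each $j$ there is an index $n_j$ with

$$\ell_j\le a\sigma_{n_j},\qquad \eta^2n_j\le\ell_j^2. \tag{19}$$

Then (16) and (17) give $\sum_i\chi_i^2\le C\epsilon^2$, which is at most one for small $\epsilon$. It remains to arrange (19) with $J\ge J_0$ and $\eta^2\ge c\delta_m$.

Let $k$ attain the maximum in (3), and let $k_0$ be a sufficiently large constant.

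If $k\ge k_0$, take powers of two $n_1<\dots<n_k$ with $\sigma_{n_j}^2/n_j\ge b_k$. Set

$$J=\lceil k/2\rceil,\qquad \eta=a\sqrt{b_k},\qquad \ell_j=\eta\sqrt{n_j}\quad(j\le J).$$

The scales are separated as required, and (19) holds. For large $k_0$ we have $J\ge J_0$ and $\ell_j\le a\bar\sigma2^{-(k-J)/2}\le1$. Moreover, $\eta^2=b_k(\log J)^{2/\alpha}\ge c\delta_m$.

If $k<k_0$, then $\delta_m\le Cb_1=C\sigma_n^2/n$ for some $n$. Take $J=J_0$, $n_j=n$, $\ell_j=2^{-j}\sigma_n/(1+\bar\sigma)$ and $\eta=\ell_J/\sqrt n$. Again (19) holds and $\eta^2\ge c\delta_m$.

In both cases (15) gives $\mathcal R_m\ge c\delta_m$. □
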